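\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}

\title{A Short Proof of R\'enyi Smoothing for Random Linear Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A noise distribution smooths a code if a random codeword plus noise is nearly
uniform. Yan and Ling \cite{YL24} showed that, for each fixed real
$\alpha\in(1,\infty)$, additive noise $W$ on $\F_q^n$ smooths a uniformly random
linear code in R\'enyi divergence of order $\alpha$ once the rate exceeds
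$1-H_\alpha(W)/n$ by a positive constant. Their proof expands integer moments
according to the rank of a tuple of codewords and needs further arguments for
non-integer orders. This paper proves the theorem, with the same rate of
convergence, from one pointwise inequality. The inequality compares the noise
mass of a coset with the mass of its affinely independent tuples, and it follows
from a union bound and Cauchy--Schwarz. The resulting estimate is explicit and
holds for every finite field, length, dimension and noise distribution. For
integer $\alpha\ge2$ the proof also gives the optimal leading constant, attained
asymptotically by noise that is uniform on a subspace.
\end{abstract}

\tableofcontents

\section{Introduction}

\par\textbf{Smoothing Parameter.}
Enough additive noise makes a lattice or a code look uniform, and the smoothing
parameter measures how much is enough. The notion was introduced for lattices by
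Micciancio and Regev \cite{MR07}; see \cite{DDRT23} for a parallel treatment of
codes and lattices. Information theory studies the same question as channel
resolvability, beginning with Han and Verd\'u \cite{HV93}. Resolvability in
R\'enyi divergence was developed by Yu and Tan \cite{YT18}, Pathegama and Barg
\cite{PB23}, and Yu \cite{Yu24}.

\medskip
\par\textbf{Code-Based Cryptography.}
Smoothing bounds drive the reductions from decoding to Learning Parity with Noise
(LPN) in \cite{BLVW19,YZ21,DR22}, and these reductions need the code to be
linear. For orders $\alpha\in(1,2]$ linearity causes no difficulty, since only
pairs of codewords matter \cite{Hay11,HM16}. For $\alpha>2$ one must control
linear dependencies among several codewords.

Pathegama and Barg \cite{PB24a} did so for integer orders, by expanding the
$\alpha$-th moment and estimating the tuples of each rank. Independently, Yan and
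Ling \cite[Theorems 1--3]{YL24} treated all real $\alpha>1$, in three stages.
Orders below $2$ follow the method of \cite{HM16}. For integer orders, tuples are
sorted by multiplicities and rank, each dependent vector is assigned to a basis
vector, and a rearrangement-type inequality is applied once per basis vector. For
the remaining orders, the fractional part of the exponent is split off and
averaged over the codes containing a given subspace. Real orders are also covered
in \cite{PB24b} for hash families with higher-order universality. Linear maps
lack that property in general: one that is constant on $\x_1,\x_2,\x_3$ takes the
same value at $\x_1+\x_2-\x_3$.

\medskip
\par\textbf{Main Contributions.}
We give a short, self-contained proof of the main theorem of \cite{YL24}, the
smoothing bound for uniformly random linear codes under additive noise for all
$\alpha\in(1,\infty)$. The task is to bound $\E Z^\alpha$, where $Z$ is the
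normalized noise mass of a random coset. Put $r=\lceil\alpha\rceil$, and let $T$
be the part of $Z^r$ that comes from affinely independent $r$-tuples. Then
$\E T\le1$, so $\E T^{\alpha/r}\le1$. On each fixed coset, the difference
$Z^\alpha-T^{\alpha/r}$ is bounded by one collision term, which H\"older's
inequality controls. The separate results of \cite{YL24} on self-dual codes,
quasi-cyclic codes and LPN are not treated here.

Section \ref{sec:prelim} fixes notation and proves the union bound we need.
Section \ref{sec:smoothing} proves the theorem and then examines its sharpness.

The closest works are \cite{YL24} and \cite{PB24a}, and our proof differs from
them in three ways.
(a) Dependent tuples are removed before averaging over the code. Their ranks
therefore play no role, and there is no choice of basis, no partition and no
induction.
(b) Integer and non-integer orders are handled by the same steps.
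(c) The bound is sharper. For $[n,k]$ codes and $\alpha\ge2$, with
$\delta=q^{n-k-H_\alpha(W)}$, we obtain $\E Z^\alpha\le(1+K\delta)^{\alpha-1}$,
where $K=(q^{r-1}-1)/(q-1)$. The constant is unspecified in \cite{YL24}, and
\cite{PB24a} arrives at $(1+q^\alpha\delta)^\alpha$ for integer $\alpha$.

Several ingredients are borrowed. Lemma \ref{lem:avg} is the standard averaging
argument for linear codes \cite{Loe94}, and versions of it appear in both papers
above. The Cauchy--Schwarz step in Lemma \ref{lem:dep} is the simplest case of
the rearrangement step in \cite{YL24}. Replacing a power of a sum by a sum over
well-behaved tuples is in the spirit of Schmidt, Siegel and Srinivasan
\cite{SSS95}, and keeping only independent codewords is familiar from list
decoding \cite{ZP81}. Saks, Srinivasan and Valieva \cite{SSV26} study linear
hashing through dependencies in a randomly sampled tuple, under a min-entropy
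hypothesis and with a sum over ranks. Finally, bounding a moment by a smaller
power of itself is a standard device for Rosenthal-type inequalities. The step we
believe to be new is the pointwise inequality \eqref{eq:key}.

\section{Preliminary}
\label{sec:prelim}

Throughout, $q$ is a prime power, $n\ge1$, $0\le k\le n$, and logarithms are to
base $q$. We write $U_S$ for a uniform element of a finite set $S$. The noise $N$
has an arbitrary distribution $W$ on $\F_q^n$ and is independent of the code and
the codeword. Its coordinates need not be independent.

\subsection{R\'enyi Entropy and Divergence}

For $\alpha>1$ and distributions $P,Q$ on a finite set, with $Q$ positive, let
\[
H_\alpha(P)=\frac1{1-\alpha}\log\sum_{x}P(x)^\alpha,\qquad
D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_xP(x)^\alpha Q(x)^{1-\alpha}.
\]
Both quantities are nonnegative.\footnote{These are the definitions in
\cite[Section 2.1]{YL24}. The theorem statements there repeat the definition of
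$H_\alpha$ with a misprinted sign.} A random variable inside $D_\alpha$ stands
for its distribution.

\subsection{Linear Codes and Affine Independence}

An $[n,k]$ linear code is a $k$-dimensional subspace of $\F_q^n$, and its rate is
$R=k/n$. Let $\B$ be the set of all such codes, and write $C\sim\B$ for a uniform
choice.

\begin{definition}[Affine Independence]
An \emph{affine relation} among $\x_1,\dots,\x_r\in\F_q^n$ is an equation
$\sum_i\lambda_i\x_i=\mathbf0$ with $\lambda\in\F_q^r\setminus\{0\}$ and
$\sum_i\lambda_i=0$. The tuple is \emph{affinely independent} if it satisfies no
affine relation. Equivalently, $\x_2-\x_1,\dots,\x_r-\x_1$ are linearly
independent.
\end{definition}

\subsection{Inequalities}

Besides the inequalities of Jensen and H\"older, we need only the following
birthday bound.

\begin{lemma}[Affine Birthday Bound]
\label{lem:dep}
Let $r\ge2$, and let $X_1,\dots,X_r$ be independent samples from a distribution
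$P$ on $\F_q^n$. Then
\[
\Pr[X_1,\dots,X_r\text{ are affinely dependent}]
\le\frac{q^{r-1}-1}{q-1}\sum_{\x}P(\x)^2 .
\]
\end{lemma}

\begin{proof}
Up to scaling there are $(q^{r-1}-1)/(q-1)$ possible coefficient vectors
$\lambda$. Fix one. Its entries sum to zero, so at least two of them, say
$\lambda_i$ and $\lambda_j$, are nonzero. Conditioned on the other samples, the
relation reads $X_j=\sigma(X_i)$ for a permutation $\sigma$ of $\F_q^n$. By
Cauchy--Schwarz, its probability is
$\sum_\x P(\x)P(\sigma(\x))\le\sum_\x P(\x)^2$. Now take a union bound.
\end{proof}

\section{Random Linear Code Smoothing}
\label{sec:smoothing}

Let $C\sim\B$, let $Y$ be uniform on $\F_q^n$ and independent of $C$, and
consider the random coset $A=Y+C$.

\begin{lemma}[Averaging Lemma for Cosets]
\label{lem:avg}
Each point of $\F_q^n$ lies in $A$ with probability $q^{k-n}$, even conditionally
on $C$. If $\x_1,\dots,\x_r$ are affinely independent, then
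$\Pr[\x_1,\dots,\x_r\in A]\le q^{r(k-n)}$.
\end{lemma}

\begin{proof}
The first claim holds because $\x\in A$ means $Y\in\x+C$. For the second, all
$r$ points lie in $A$ exactly when $\x_1\in A$ and the $r-1$ differences
$\x_i-\x_1$, $i\ge2$, lie in $C$. Write $C=g^{-1}C_0$, with $C_0\in\B$ fixed and
$g$ a uniform invertible matrix. Then $g$ maps the differences to a uniform
linearly independent $(r-1)$-tuple. This tuple lies in $C_0$ with probability $0$
if $r-1>k$, and otherwise with probability
\[
\prod_{i=0}^{r-2}\frac{q^k-q^i}{q^n-q^i}\le q^{(r-1)(k-n)}.
\]
Multiply by $\Pr[\x_1\in A\mid C]=q^{k-n}$.
\end{proof}

\subsection{R\'enyi Divergence for
\texorpdfstring{$\alpha\in(1,\infty)$}{All Orders Above One}}

\begin{theorem}[Smoothing Random Linear Codes]
\label{thm:main}
Let $\alpha\in(1,\infty)$ and let $W$ be any distribution on $\F_q^n$. Put
\[
M=\E_{C\sim\B}\,q^{(\alpha-1)D_\alpha(U_C+N\|U_{\F_q^n})},\qquad
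\delta=q^{n-k-H_\alpha(W)},\qquad
K=\frac{q^{\lceil\alpha\rceil-1}-1}{q-1}.
\]
Then
\begin{equation}
\label{eq:main}
M\le
\begin{cases}
1+\delta^{\alpha-1}, & 1<\alpha\le2,\\
(1+K\delta)^{\alpha-1}, & \alpha\ge2.
\end{cases}
\end{equation}
In particular, fix $q$, $\alpha$ and $\varepsilon>0$, and let $k$ and $W$ vary
with $n$ subject to
\[
R\ge1-\frac{H_\alpha(W)}n+\varepsilon .
\]
Then $M\le1+q^{-(\alpha-1)\varepsilon n}$ for $\alpha\le2$, and
$M\le1+O(q^{-\varepsilon n})$ for $\alpha\ge2$, with a constant depending only on
$q$ and $\alpha$. In both cases
$\E_{C\sim\B}D_\alpha(U_C+N\|U_{\F_q^n})\to0$ as $n\to\infty$.
\end{theorem}

\begin{proof}
Let $r=\lceil\alpha\rceil$ and $w=q^{n-k}W$, and define
\[
Z=\sum_{\x\in A}w(\x),\qquad
T=\sum_{\substack{(\x_1,\dots,\x_r)\in A^r\\ \text{affinely independent}}}
w(\x_1)\cdots w(\x_r).
\]
For a fixed code, $\Pr[U_C+N=\y]=q^{-n}\sum_{\x\in\y+C}w(\x)$. Hence
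\begin{equation}
\label{eq:moment}
q^{(\alpha-1)D_\alpha(U_C+N\|U_{\F_q^n})}=\E_YZ^\alpha,
\qquad\text{and so}\qquad M=\E Z^\alpha .
\end{equation}
Lemma \ref{lem:avg} gives
\begin{equation}
\label{eq:avg}
\E Z=1,\qquad \E T\le1,\qquad
\E\sum_{\x\in A}w(\x)^\alpha
=q^{(\alpha-1)(n-k)}\sum_\x W(\x)^\alpha=\delta^{\alpha-1}.
\end{equation}

Fix a coset $A$ with $Z>0$, and draw $r$ independent samples from the
distribution $w/Z$ on $A$. They are affinely independent with probability
$T/Z^r$. This number lies in $[0,1]$ and $\alpha/r\le1$, so Lemma \ref{lem:dep}
gives
\[
\Big(\frac T{Z^r}\Big)^{\alpha/r}\ge\frac T{Z^r}
\ge1-K\sum_{\x\in A}\frac{w(\x)^2}{Z^2}.
\]
Multiplying by $Z^\alpha$, we obtain the pointwise inequality
\begin{equation}
\label{eq:key}
Z^\alpha\le T^{\alpha/r}+K\sum_{\x\in A}w(\x)^2Z^{\alpha-2}.
\end{equation}
It also holds when $Z=0$, with the summands read as $0$. By Jensen's inequality,
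$\E T^{\alpha/r}\le(\E T)^{\alpha/r}\le1$. Therefore
\begin{equation}
\label{eq:reduced}
M\le1+K\,\E\sum_{\x\in A}w(\x)^2Z^{\alpha-2}.
\end{equation}

If $\alpha\le2$, then $K=1$, and $w(\x)\le Z$ gives
$w(\x)^2Z^{\alpha-2}\le w(\x)^\alpha$ for $\x\in A$. So
$M\le1+\delta^{\alpha-1}$ by \eqref{eq:avg}. At $\alpha=2$ the two bounds in
\eqref{eq:main} coincide.

If $\alpha>2$, H\"older's inequality for $\E\sum_{\x\in A}$, with exponents
$\alpha-1$ and $\frac{\alpha-1}{\alpha-2}$, gives
\begin{equation}
\label{eq:holder}
\E\sum_{\x\in A}w(\x)^2Z^{\alpha-2}
\le\Big(\E\sum_{\x\in A}w(\x)^\alpha\Big)^{\frac1{\alpha-1}}
\Big(\E\sum_{\x\in A}w(\x)Z^{\alpha-1}\Big)^{\frac{\alpha-2}{\alpha-1}}
=\delta\,M^{\frac{\alpha-2}{\alpha-1}}.
\end{equation}
Since $M\ge(\E Z)^\alpha=1$, inequality \eqref{eq:reduced} now yields
$M\le(1+K\delta)M^{\frac{\alpha-2}{\alpha-1}}$, that is,
$M\le(1+K\delta)^{\alpha-1}$. This proves \eqref{eq:main}.

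The rate condition says that $\delta\le q^{-\varepsilon n}$, so the asymptotic
bounds on $M$ follow from \eqref{eq:main}. Finally, Jensen's inequality gives
$0\le\E_{C\sim\B} D_\alpha(U_C+N\|U_{\F_q^n})\le\frac{\log M}{\alpha-1}\to0$.
\end{proof}

\begin{example}
Let $q=2$ and $3<\alpha\le4$. Four points can satisfy $K=7$ affine relations: the
six equalities $\x_i=\x_j$, and $\x_1+\x_2+\x_3+\x_4=\mathbf0$. Thus
$M\le(1+7\delta)^{\alpha-1}$, and the expected divergence is at most
$\log_2(1+7\delta)$.
\end{example}

\subsection{Exponents Analysis}

This subsection is not needed for Theorem \ref{thm:main}. It shows that the rate
threshold cannot be lowered and that, for $\alpha\ge2$, the error term has the
right order for the worst noise.

The usual converse follows by averaging $Z^\alpha\ge\sum_{\x\in A}w(\x)^\alpha$
over $Y$ alone. By \eqref{eq:moment} and Lemma \ref{lem:avg}, every $[n,k]$ code
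satisfies
\[
D_\alpha(U_C+N\|U_{\F_q^n})\ge n-k-H_\alpha(W).
\]
So the divergence is at least $\varepsilon n$ when
$R\le1-H_\alpha(W)/n-\varepsilon$.

\begin{proposition}
\label{prop:sharp}
Let $\alpha\ge2$. In the notation of Theorem \ref{thm:main}, every $W$ satisfies
\[
M-1\le K\delta\,(1+K\delta)^{\alpha-2}.
\]
If $W$ is uniform on a subspace $V$ of dimension $h$, then
\[
M-1\ge\frac{q^{\alpha-1}-1}{q-1}\,(1-q^{k-n})(1-q^{h-n})\,\delta .
\]
\end{proposition}

\begin{proof}
For $\alpha=2$ the upper bound is \eqref{eq:main}. For $\alpha>2$, insert
\eqref{eq:main} into \eqref{eq:holder} and use \eqref{eq:reduced}.

For the lower bound, $H_\alpha(W)=h$ and $U_C+N$ is uniform on $C+V$. The
divergence therefore equals the nonnegative integer
$j=n-\dim(C+V)=\dim(C^\perp\cap V^\perp)$. Convexity of $t\mapsto t^{\alpha-1}$
gives
\[
q^{(\alpha-1)j}-1\ge\frac{q^{\alpha-1}-1}{q-1}\,(q^j-1).
\]
Here $q^j-1$ counts the nonzero vectors of $V^\perp$ that lie in the uniform
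$[n,n-k]$ code $C^\perp$. Hence
\[
\E(q^j-1)=(q^{n-h}-1)\,\frac{q^{n-k}-1}{q^n-1}
\ge(1-q^{k-n})(1-q^{h-n})\,\delta. \qedhere
\]
\end{proof}

Take such a subspace noise with $n-k$, $n-h$ and $k+h-n$ all tending to infinity,
and keep $q$ and $\alpha$ fixed. Proposition \ref{prop:sharp} then gives
$M-1=\Theta(\delta)$ for every real $\alpha\ge2$, and $M-1=(K+o(1))\delta$ for
every integer $\alpha\ge2$.

\section{Conclusion}

The smoothing theorem of Yan and Ling for random linear codes follows, for every
$\alpha\in(1,\infty)$, from the pointwise inequality \eqref{eq:key}. Linear
dependencies are handled by a union bound inside a fixed coset, so the average
over codes involves only single points and affinely independent tuples. The
argument keeps the original rate threshold and error exponent, and it makes the
constants explicit.

\end{document}
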